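# Kolmogorov's Superpositions with an Inner Function Smoother than Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract—** *We study the smoothness of the fixed inner function $\psi$ in the superpositions $f(\mathbf x)=\sum_{q=0}^m\Phi_q\big(\sum_{p=1}^n\alpha_p\psi(x_p+qa)\big)$, $n\ge2$, $m\ge 2n$, which represent all continuous functions on the unit cube with continuous outer functions $\Phi_q$. It is known that $\psi$ can be Lipschitz and cannot be of class $C^1$. Let $X$ be a Banach or Fréchet space of continuous functions on the line, with translation-invariant seminorms, in which the test functions are continuously and densely embedded and act as multipliers. We prove that $\psi$ can be taken locally in $X$ if and only if $X$ is not contained in $C^1$. The function we construct is also strictly increasing, differentiable at every point with a bounded derivative, and, for a given shift $a$, the same for all $n$ and $m$. In particular, one such $\psi$, after any smooth cutoff, lies in the Sobolev space $H^{3/2}$, has second differences $O(t/\ln(1/t))$, and has Fourier transform $O(y^{-2}/\ln|y|)$. Neither the order $3/2$ nor the powers of the logarithms can be raised. The outer functions come from a geometrically convergent iteration, and only continuity is claimed for them.*

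**Keywords—** Superpositions, Kolmogorov, Inner functions, Differentiability, Sobolev and Besov spaces, Representation of multivariate functions.

## 1. INTRODUCTION

Fix integers $n\ge2$ and $m\ge2n$ and a number $a>0$. For a point $\mathbf x$ of the cube $\mathcal E^n=[0,1]^n$ write $\mathbf x_q=(x_1+qa,\dots,x_n+qa)$. We are concerned with Sprecher's form of the Kolmogorov (1957) superpositions,

$$
f(\mathbf x)=\sum_{q=0}^m\Phi_q\circ\xi(\mathbf x_q),\qquad 
\xi(\mathbf x_q)=\sum_{p=1}^n\alpha_p\psi(x_p+qa). \tag{1}
$$

Here $f$ is an arbitrary continuous function on $\mathcal E^n$, the $\Phi_q$ are continuous, and $\psi$ and $\alpha=(\alpha_1,\dots,\alpha_n)$ do not depend on $f$. Theorem 1 of Sprecher (1997) obtains eqn (1) from an iteration which reduces the residual by a fixed factor at each pass. Its inner function, defined in Sprecher (1996), was corrected by Köppen (2002), and Braun and Griebel (2009) completed the proof. That function is singular and depends on $n$. The dependence on $n$ can be removed at the price of the Hölder condition (Sprecher, 1993).

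Fridman (1967) showed that Kolmogorov's inner functions can be Lipschitz; see also Kahane (1975). Sprecher (1972) proved this for translates of one function, and Actor and Knepley (2017) gave an algorithm. To our knowledge this is the highest smoothness obtained so far for an exact representation of all continuous functions. It is often described as the best possible, because $C^1$ inner functions are excluded (Vitushkin & Henkin, 1967; Kaufman, 1974). Smoother inner functions have been used for approximation with a growing number of terms (Song et al., 2025).

We show that, within the broad class of spaces $X$ of Definition 1 below, the $C^1$ obstruction is the only one:

> *Eqn (1) holds for all continuous $f$ with some $\psi$ locally in $X$ if and only if $X\not\subset C^1$.*

The function $\psi$ we construct is moreover strictly increasing and everywhere differentiable, with $0\le\psi'\le1$. It has Taylor expansions of all orders outside a set of Hausdorff dimension zero. Once $a$ is given, it serves for every $n\ge2$, every $m\ge2n$ and almost every $\alpha$. It can be made to serve also for Sprecher's weights and for the integers $\alpha_p=2^{p-1}$.

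For one choice of $X$, every product $u=\varphi\psi$ with a test function $\varphi$ satisfies

$$
\sup_x|u(x+t)-2u(x)+u(x-t)|=O\Big(\frac{t}{\ln(1/t)}\Big),\qquad 
\hat u(y)=O\Big(\frac1{y^2\ln|y|}\Big) \tag{2}
$$

as $t\to0+$ and $|y|\to\infty$, and belongs to $W^{1+1/p,\,p}$ for all $1<p<\infty$. A piecewise linear function with a corner fails each of these conditions near the corner, so none of them follows from Lipschitz continuity.

Sections 2 and 3 describe $\psi$ and the $\Phi_q$, and Section 4 contains the proofs. The general plan, which is to flatten $\psi$ inside old gaps before opening new ones, is that of Fridman (1967), Sprecher (1972), and Actor and Knepley (2017). The new ingredient is Lemma 2: in any space $X\not\subset C^1$ of our class, the flattening can be done at arbitrarily small cost and without losing monotonicity. Section 5 comments on the weights and the outer functions. Section 6 treats concrete spaces and sharpness.

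## 2. CONSTRUCTION OF $\psi$

Let $\mathcal D$ be the space of real $C^\infty$ functions on $\mathbb R$ with compact support, and let $\|\cdot\|$ be the uniform norm. For $v\in\mathcal D$ and $x\ne y$ put

$$
Iv(x)=\int_{-\infty}^x v(t)\,dt,\qquad M(v;x,y)=\frac1{y-x}\int_x^y v(t)\,dt .
$$

**DEFINITION 1**

A *smoothness space* is a Fréchet space $X$ of continuous functions on $\mathbb R$, with defining seminorms $|\cdot|_1\le|\cdot|_2\le\cdots$, such that:

(a) convergence in $X$ implies locally uniform convergence;

(b) $\mathcal D$ is a dense subspace of $X$, and the inclusion is continuous;

(c) translations map $X$ to itself and preserve each seminorm;

(d) for each $\varphi\in\mathcal D$, the map $u\mapsto\varphi u$ is continuous from $X$ to $X$.

We write $\psi\in X_{\rm loc}$ if $\varphi\psi\in X$ for every $\varphi\in\mathcal D$.

Banach spaces are included by taking all the seminorms equal. The continuity in (b) means that, on the functions supported in a fixed compact interval, each $|\cdot|_j$ is bounded by a multiple of some $C^s$ norm.

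**DEFINITION 2**

A vector $\alpha\in\mathbb R^n$ is *admissible* if the $2^n$ sums $\sum_{p\in P}\alpha_p$, $P\subset\{1,\dots,n\}$, are distinct. We write $|\alpha|=\sum_p|\alpha_p|$.

**NOTE**

Through Section 4 we fix a number $a>0$, a smoothness space $X\not\subset C^1(\mathbb R)$, and a finite or countable list $\mathcal A$ of admissible vectors of any lengths $n\ge2$.

Choose $\chi_i\in\mathcal D$ equal to $1$ on $[-i,i]$, and define seminorms on $\mathcal D$ by

$$
N_k(v)=\|Iv\|+\sum_{i=1}^k|\chi_i\,Iv|_k .
$$

**DEFINITION 3**

A function $v\in\mathcal D$ is *$(k,\epsilon)$-small* if

$$
N_k(v)\le\epsilon,\qquad v\ge-\epsilon,\qquad M(v;x,y)\le v(x)+\epsilon\quad\text{for all }x\ne y .
$$

The sum of a $(k,\epsilon)$-small and a $(k,\epsilon')$-small function is $(k,\epsilon+\epsilon')$-small. For fixed $v\in\mathcal D$ and $\epsilon>0$, the function $tv$ is $(k,\epsilon)$-small when $|t|$ is small enough. The third condition will give differentiability at every point. It is modelled on an inequality of Katznelson and Stromberg (1974).

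We construct nonnegative functions $g_k\in\mathcal D$ and sets $K_k$ such that $g_k=0$ outside $K_k$. Each $K_k$ is a finite union of disjoint nondegenerate compact intervals, and

$$
\text{no two distinct points of }K_k\text{ are congruent modulo }a. \tag{3}
$$

Begin with $g_0=0$, $K_0=\varnothing$ and $\epsilon_1=1/2$. Stage $k=1,2,\dots$ has five steps, which are justified in Lemma 3.

**Step 1. Division points.** Choose a finite set $T_k$ with points on both sides of $[-k,k]$, such that consecutive points are at most $1/k$ apart and no two points are congruent modulo $a$. Put $T_k^*=T_k+a\mathbb Z$.

**Step 2. Flattening.** For each $z$ in the finite set $T_k^*\cap K_{k-1}$ choose $h_z\in\mathcal D$ with $h_z\le1$ and with $h_z=1$ near $z$. Do this so that the supports are disjoint and $g_{k-1}\sum_zh_z$ is $(k,\epsilon_k/2)$-small. Put

$$
g_k^*=g_{k-1}\Big(1-\sum_zh_z\Big).
$$

**Step 3. Gaps.** Choose $\rho_k>0$ so that the intervals $[z-2\rho_k,z+2\rho_k]$, $z\in T_k^*$, are disjoint and $g_k^*$ vanishes on them. Let $K_k$ be the set

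$$
\Big(K_{k-1}\setminus\bigcup_{z\in T_k^*}(z-2\rho_k,z+2\rho_k)\Big)\ \cup\ \bigcup_{z\in T_k}[z-\rho_k,z+\rho_k] \tag{4}
$$

with its isolated points removed. From left to right, the components of $K_k$ are the *gaps* $G_k(1),\dots,G_k(J_k)$. The components of its complement are the *plateaus* $E_k(0),\dots,E_k(J_k)$.

**Step 4. Plateau values.** Choose nonnegative $b_i\in\mathcal D$ of integral $1$ supported in $G_k(i)$, and put

$$
g_k=g_k^*+\sum_{i=1}^{J_k}t_ib_i,\qquad \psi_k=Ig_k .
$$

Let $c_k(i)$ be the constant value of $\psi_k$ on $E_k(i)$. For $\alpha\in\mathbb R^n$ and $\mathbf i\in\{0,\dots,J_k\}^n$ write

$$
y_k(\mathbf i)=\sum_{p=1}^n\alpha_pc_k(i_p).
$$

Choose the numbers $t_i>0$ so that $-\sum_it_ib_i$ is $(k,\epsilon_k/2)$-small, and so that the $y_k(\mathbf i)$ are distinct whenever $\alpha$ is one of the first $k$ members of $\mathcal A$.

In Steps 2 and 4 we also place the supports of the $h_z$ and $b_i$ in intervals whose lengths $\ell$ satisfy

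$$
\sum\ell^{1/k^2}\le2^{-k}. \tag{5}
$$

**Step 5. The next tolerance.** Choose compact sets $A_k^n\subset\mathbb R^n$, empty for all but finitely many $n$, such that:

- the $y_k(\mathbf i)$ are distinct for every $\alpha\in A_k^n$;
- the first $k$ members of $\mathcal A$ lie in $\bigcup_nA_k^n$;
- for $2\le n\le k$, the set $[-k,k]^n\setminus A_k^n$ has measure at most $2^{-k}$.

Then choose $\tau_k>0$ such that

$$
c_k(i)-c_k(i-1)\ge4\tau_k,\qquad |y_k(\mathbf i)-y_k(\mathbf i')|\ge4\tau_k|\alpha| \tag{6}
$$

for $1\le i\le J_k$, for $\mathbf i\neq\mathbf i'$, and for $\alpha\in\bigcup_nA_k^n$. Put $\epsilon_{k+1}=\frac12\min(\epsilon_k,\tau_k)$. This ends stage $k$.

The difference $v_k=g_{k-1}-g_k$ is $(k,\epsilon_k)$-small, so $\|\psi_k-\psi_{k-1}\|\le\epsilon_k$. Hence $\psi=\lim_k\psi_k$ exists, and

$$
\|\psi-\psi_k\|\le\sum_{j>k}\epsilon_j\le\tau_k. \tag{7}
$$

We denote by $\mathcal A^*$ the set of vectors, of any length $n\ge2$, that belong to $A_k^n$ for all large $k$.

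## 3. THE COMPUTATION OF $\Phi_q$

Let $n\ge2$, $m\ge2n$ and $\alpha\in\mathcal A^*\cap\mathbb R^n$. Call $k$ *usable* if $\alpha\in A_k^n$ and $k\ge1+ma$. All large $k$ are usable.

**DEFINITION 4**

For usable $k$, $0\le q\le m$ and $\mathbf i\in\{0,\dots,J_k\}^n$, let

$$
S_k^q(\mathbf i)=\{\mathbf x\in\mathcal E^n:\ x_p+qa\in E_k(i_p)\text{ for }p=1,\dots,n\},
$$

and fix a point $\mathbf d_k^q(\mathbf i)$ in each of these boxes that is not empty. Put

$$
\theta_k(\mathbf i;y)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{|y-y_k(\mathbf i)|}{\tau_k|\alpha|}\Big\}\Big\}.
$$

Since $m-n+1>n$, we can fix $\epsilon>0$ with

$$
\eta=\frac n{m-n+1}+\epsilon<1 .
$$

**The Iteration**

This is the scheme of Sprecher (1997), adapted to the boxes above. Let $f_0=f$ be continuous on $\mathcal E^n$. Pass $r=1,2,\dots$ runs as follows.

**I. Input layer.** Using uniform continuity, choose a usable $k=k_r$ such that $|f_{r-1}(\mathbf x)-f_{r-1}(\mathbf x')|\le\epsilon\|f_{r-1}\|$ whenever $\max_p|x_p-x_p'|\le1/k$.

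**II. Hidden layer.** Form the numbers $y_k(\mathbf i)$ and the functions $\theta_k(\mathbf i;y)$.

**III. Output layer.** Summing over the nonempty boxes, put

$$
\Phi_q^r(y)=\frac1{m-n+1}\sum_{\mathbf i}f_{r-1}\big(\mathbf d_k^q(\mathbf i)\big)\,\theta_k(\mathbf i;y),\qquad q=0,\dots,m,
$$

$$
f_r(\mathbf x)=f_{r-1}(\mathbf x)-\sum_{q=0}^m\Phi_q^r\circ\xi(\mathbf x_q).
$$

The residual $f_r$ is continuous, so the next pass can begin. ■

## 4. THE MAIN THEOREM AND ITS PROOF

The hypothesis $X\not\subset C^1$ enters only through the first lemma.

**LEMMA 1**

*For each $z\in\mathbb R$ there are functions $e_\nu\in\mathcal D$, $\nu=1,2,\dots$, with $e_\nu(z)=\|e_\nu\|=1$, such that $N_k(\varphi e_\nu)\to0$ as $\nu\to\infty$ for every $k$ and every $\varphi\in\mathcal D$.*

**Proof**

If an inequality $\|u'\|\le C|u|_j$ held on $\mathcal D$, then (a) and (b) would give $X\subset C^1$. So there are $u_\nu\in\mathcal D$ with $\|u_\nu'\|=1$ and $|u_\nu|_\nu\le1/\nu$. By (c), after a translation and possibly a change of sign, $u_\nu'(z)=1$. Put $e_\nu=u_\nu'$, and note that $u_\nu\to0$ in $X$.

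Integration by parts gives

$$
I(\varphi e_\nu)=\varphi u_\nu-Iw_\nu,\qquad w_\nu=\varphi'u_\nu .
$$

The functions $\varphi u_\nu$ and $w_\nu$ are supported in $\operatorname{supp}\varphi$. By (d) and (a) they tend to $0$ in $X$ and uniformly. Thus $\|I(\varphi e_\nu)\|\to0$, and $\chi_i\varphi u_\nu\to0$ in $X$ for each $i$.

It remains to treat $\chi_iIw_\nu$. Take $R>0$ so large that $x-R$ lies to the left of $\operatorname{supp}\varphi$ for all $x\in\operatorname{supp}\chi_i$. Then

$$
\chi_i\,Iw_\nu=\chi_iW_\nu,\qquad W_\nu(x)=\int_0^Rw_\nu(x-t)\,dt .
$$

The Riemann sums of this integral converge in $\mathcal D$. Hence (b) and (c) give $|W_\nu|_j\le R|w_\nu|_j\to0$ for every $j$. By (d), $\chi_iW_\nu\to0$ in $X$. ■

In critical Sobolev spaces the next lemma is a relative of the classical fact that points have capacity zero (see Adams & Hedberg, 1996). A general smoothness space need not be stable under truncation or under products, and the proof uses neither property.

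**LEMMA 2**

*Let $g\in\mathcal D$ with $0\le g\le1$, let $z\in\mathbb R$ and $k\ge1$, and let $\epsilon,\delta>0$. There is $h\in\mathcal D$, supported in $(z-\delta,z+\delta)$, such that $h\le1$, $h=1$ near $z$, and $gh$ is $(k,\epsilon)$-small.*

**Proof**

By (b) there are $C$ and an integer $s\ge0$ such that

$$
N_k(w)\le C\max_{0\le j\le s}\|w^{(j)}\| \tag{8}
$$

for all $w\in\mathcal D$ supported in $[z-1,z+1]$. Put $B=2^{s+1}$. Fix $\zeta\in\mathcal D$ supported in $(-1,1)$, with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Write $\zeta_\rho(x)=\zeta((x-z)/\rho)$.

*First part.* We show that for every $\delta'\in(0,1]$ there is $H\in\mathcal D$, supported in $(z-\delta',z+\delta')$, with

$$
H=1\text{ near }z,\qquad 1-B\le H\le1,\qquad N_k(gH)\le\epsilon. \tag{9}
$$

Put $P_0=1$, and define successively

$$
P_i=P_{i-1}\,(1-\zeta_{\delta'}e_{\nu_i}),\qquad i=1,\dots,s+1 .
$$

When $\nu_i$ is chosen, $\varphi=gP_{i-1}\zeta_{\delta'}$ is a fixed member of $\mathcal D$. By Lemma 1 we may therefore require

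$$
N_k\big(g(P_{i-1}-P_i)\big)=N_k(\varphi e_{\nu_i})\le\frac\epsilon{s+2}.
$$

Each factor $1-\zeta_{\delta'}e_{\nu_i}$ takes values in $[0,2]$ and vanishes at $z$. So $P=P_{s+1}$ satisfies $0\le P\le B$, equals $1$ outside $\operatorname{supp}\zeta_{\delta'}$, and has a zero of order at least $s+1$ at $z$.

By Leibniz's rule, the derivatives of $gP\zeta_\rho$ of orders $0,\dots,s$ are uniformly $O(\rho)$ as $\rho\to0$. By (8) we can choose $\rho<\delta'$ with $N_k(gP\zeta_\rho)\le\epsilon/(s+2)$. The function

$$
H=1-P(1-\zeta_\rho)=\sum_{i=1}^{s+1}(P_{i-1}-P_i)+P\zeta_\rho
$$

then satisfies (9). Observe that $B$ does not depend on $\delta'$.

*Second part.* We average such functions over widely separated scales. Choose an integer $L\ge B$ with

$$
\frac BL+\frac2{L-1}\le\frac\epsilon2 .
$$

Choose $\delta_1\le\min(\delta,1)$ so that $|g-g(z)|\le\epsilon/4$ on $(z-\delta_1,z+\delta_1)$. Given $\delta_l$, take $H_l$ satisfying (9) with $\delta'=\delta_l$. Then take $\delta_{l+1}>0$ so small that $H_l(x)=1$ for $|x-z|\le L\delta_{l+1}$. Put

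$$
h=\frac1L\sum_{l=1}^LH_l .
$$

This function has the required support, $h\le1$, $h=1$ near $z$, and $N_k(gh)\le\epsilon$.

Fix $x\ne y$. Let $l_0$ be the largest $l\le L$ with $|x-z|\le L\delta_l$, and let $l_0=0$ if there is none. There are three cases.

- If $l<l_0$, then $H_l(x)=1\ge M(H_l;x,y)$.
- If $l=l_0$, then $H_l(x)\ge1-B$, so $M(H_l;x,y)\le H_l(x)+B$.
- If $l>l_0$, then $H_l(x)=0$. A segment from $x$ that meets $\operatorname{supp}H_l$ has length at least $(L-1)\delta_l$, and the support has length at most $2\delta_l$. Hence $M(H_l;x,y)\le2/(L-1)$.

Averaging over $l$ gives

$$
h(x)\ge-B/L,\qquad M(h;x,y)\le h(x)+\epsilon/2 .
$$

The first inequality yields $gh\ge-\epsilon$ and $\|h\|\le1$. Consequently $\|gh-g(z)h\|\le\epsilon/4$, and

$$
M(gh;x,y)\le g(z)M(h;x,y)+\frac\epsilon4\le g(z)h(x)+\frac{3\epsilon}4\le g(x)h(x)+\epsilon .\qquad\blacksquare
$$

**LEMMA 3**

*All the choices in Section 2 can be made. For every $k$, condition (3) holds, $g_k$ vanishes outside $K_k$, and $0\le g_k\le\epsilon_1+\dots+\epsilon_k<1$.*

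**Proof**

Assume the assertions for $k-1$. Step 1 is possible because each new point has to avoid only a discrete set. Step 2 is possible by Lemma 2, with the tolerance $\epsilon_k/2$ divided among the points $z$. In each of Steps 2 and 4 the number of functions is known before their supports are chosen, so (5) can be met by allotting half of the sum to each step.

The function $g_k^*$ is nonnegative and vanishes outside the compact set $K_{k-1}$. It also vanishes near every point of the discrete periodic set $T_k^*$. Hence $\rho_k$ exists. By continuity $g_k^*$ vanishes at the isolated points of (4), so $g_k^*$ and $g_k$ vanish outside $K_k$.

To check (3), consider the two parts of (4). The first is a subset of $K_{k-1}$, so its points are mutually incongruent. None of them is congruent to a point of the second part, because the deleted set has period $a$ and contains the second part. Finally, let $|x-z|\le\rho_k$ and $|x'-z'|\le\rho_k$ with $z,z'\in T_k$, and suppose $x=x'+ja$ with $j\in\mathbb Z$. The disjointness in Step 3 forces $z=z'+ja$. By Step 1, $j=0$.

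In Step 4 the smallness condition holds for all $(t_i)$ in some open cube $(0,t)^{J_k}$. We have $c_k(0)=0$ and

$$
c_k(i)-c_k(i-1)=t_i+\int_{G_k(i)}g_k^*>0 .
$$

So $(c_k(1),\dots,c_k(J_k))$ ranges over a nonempty open set. Now

$$
y_k(\mathbf i)=\sum_{j=1}^{J_k}c_k(j)\sum_{p:\,i_p=j}\alpha_p .
$$

If $\mathbf i\ne\mathbf i'$, the sets $\{p:i_p=j\}$ and $\{p:i'_p=j\}$ differ for some $j\ge1$. For admissible $\alpha$, therefore, $y_k(\mathbf i)-y_k(\mathbf i')$ is a nonzero linear form in the $c_k(j)$. Only finitely many hyperplanes have to be avoided, and the $t_i$ can be chosen.

In Step 5 the $c_k(j)$ are fixed and distinct, so $y_k(\mathbf i)-y_k(\mathbf i')$ is a nonzero linear form in $\alpha$. The vectors for which the $y_k(\mathbf i)$ are distinct thus form an open set of full measure in $\mathbb R^n$. This gives the sets $A_k^n$, and compactness gives $\tau_k$.

Lastly, $g_k\ge g_k^*\ge0$, while $v_k\ge-\epsilon_k$ gives $g_k\le g_{k-1}+\epsilon_k$. Also $\epsilon_k\le2^{-k}$. ■

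We say that $\psi$ has a *Taylor expansion of order $s$* at $x$ if $\psi(y)=P(y)+o(|y-x|^s)$ as $y\to x$ for some polynomial $P$.

**THEOREM 1**

*Let $a>0$, let $X$ be a smoothness space not contained in $C^1(\mathbb R)$, and let $\mathcal A$ be a countable set of admissible vectors. The function $\psi$ and the set $\mathcal A^*$ of Section 2 have the following properties.*

*(i) $\psi\in X_{\rm loc}$.*

*(ii) $\psi$ is strictly increasing and differentiable at every point, and $0\le\psi'\le1$.*

*(iii) Outside a set of Hausdorff dimension zero, $\psi$ has Taylor expansions of all orders.*

*(iv) $\mathcal A^*$ contains $\mathcal A$ and, for each $n\ge2$, almost every vector of $\mathbb R^n$.*

*(v) For all $n\ge2$, $m\ge2n$, $\alpha\in\mathcal A^*\cap\mathbb R^n$ and $f\in C(\mathcal E^n)$, the iteration of Section 3 satisfies*

$$
\|\Phi_q^r\|\le\frac{\|f_{r-1}\|}{m-n+1},\qquad\|f_r\|\le\eta\|f_{r-1}\|,\qquad r=1,2,\dots .
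$$

By (v), $\|f_r\|\le\eta^r\|f\|$, and each series $\sum_r\Phi_q^r$ is dominated by a geometric series. Since

$$
f(\mathbf x)-f_r(\mathbf x)=\sum_{q=0}^m\sum_{j=1}^r\Phi_q^j\circ\xi(\mathbf x_q),
$$

we obtain the representation.

**COROLLARY 1**

*Under the hypotheses of Theorem 1(v), eqn (1) holds with the continuous functions $\Phi_q=\sum_{r\ge1}\Phi_q^r$, and*

$$
\|\Phi_q\|\le\frac{\|f\|}{(m-n+1)(1-\eta)} .
$$

**Proof of Theorem 1**

(i) For $k\ge\max(i,j)$ we have

$$
|\chi_i(\psi_k-\psi_{k-1})|_j\le N_k(v_k)\le2^{-k}.
$$

So $\chi_i\psi_k$ converges in $X$, and by (a) the limit is $\chi_i\psi$. Any $\varphi\in\mathcal D$ equals $\varphi\chi_i$ for large $i$, and then $\varphi\psi\in X$ by (d).

(ii) Put $R_k=\sum_{j>k}\epsilon_j$. The functions $g_k+R_k$ are nonnegative and decrease with $k$. Hence $g_k$ converges at every point to a function $g$ with $0\le g\le1$.

For $l>k$, adding the inequalities of Definition 3 for $v_{k+1},\dots,v_l$ gives

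$$
-R_k\le M(g_k;x,y)-M(g_l;x,y)\le g_k(x)-g_l(x)+R_k .
$$

Here $M(g_l;x,y)$ is a difference quotient of $\psi_l$. Letting $l\to\infty$, we find

$$
M(g_k;x,y)-g_k(x)+g(x)-R_k\ \le\ \frac{\psi(y)-\psi(x)}{y-x}\ \le\ M(g_k;x,y)+R_k .
$$

As $y\to x$, the left side tends to $g(x)-R_k$ and the right side to $g_k(x)+R_k$. Both of these tend to $g(x)$ as $k\to\infty$. Thus $\psi'(x)=g(x)$ for every $x$.

Now let $x<y$. Steps 1 and 3 imply $4\rho_k<1/k$. So for large $k$ there is $z\in T_k$ with $[z-2\rho_k,z+2\rho_k]\subset[x,y]$. The points $z\pm\frac32\rho_k$ lie in different plateaus, and $\psi_k$ is nondecreasing. By (6) and (7),

$$
\psi(y)-\psi(x)\ge\psi_k(y)-\psi_k(x)-2\tau_k\ge2\tau_k>0 .
$$

(iii) The function $v_k$ is supported in the intervals counted in (5), and $\|v_k\|\le1$. Replace each of these intervals, of length $\ell$, by its open $\ell^{1/k}$-neighbourhood, which has length at most $3\ell^{1/k}$. Let $Z_k$ be the union of these neighbourhoods, and let $Z$ be the set of points lying in infinitely many $Z_k$. For $\kappa>0$ and $k\ge1/\kappa$, (5) gives

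$$
\sum(3\ell^{1/k})^\kappa\le3^\kappa2^{-k}.
$$

Hence $Z$ has Hausdorff dimension zero.

Let $j\ge2$ and $x\notin Z_j$. If the segment from $x$ to $y$ meets one of the intervals of stage $j$, then the length of that interval satisfies $\ell\le|y-x|^j$, and so $\ell\le\ell^{1/2}|y-x|^{j/2}$. By (5),

$$
\Big|\int_x^yv_j\Big|\le2^{-j}|y-x|^{j/2}.
$$

Suppose $x\notin Z$. Summing over $j>k$, we get for all large $k$ and $|y-x|\le1$

$$
\big|\psi(y)-\psi(x)-\big(\psi_k(y)-\psi_k(x)\big)\big|\le|y-x|^{k/2}.
$$

Since $\psi_k\in C^\infty$, taking $k>2s$ gives an expansion of order $s$.

(iv) This follows from Step 5 and the Borel–Cantelli lemma.

(v) Write $k=k_r$ and $\mu=m-n+1$. By (6), at most one of the numbers $\theta_k(\mathbf i;y)$ is nonzero for a given $y$. This proves the bound on $\Phi_q^r$.

Suppose that $\mathbf x\in S_k^q(\mathbf i)$. By (7), $|\xi(\mathbf x_q)-y_k(\mathbf i)|\le\tau_k|\alpha|$. So $\theta_k(\mathbf i;\xi(\mathbf x_q))=1$, and

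$$
\Phi_q^r\circ\xi(\mathbf x_q)=\frac1\mu f_{r-1}\big(\mathbf d_k^q(\mathbf i)\big).
$$

Each plateau $E_k(i_p)$ meets $[0,1+ma]\subset[-k,k]$. It therefore lies between two consecutive points of $T_k$ and has length at most $1/k$. The choice of $k_r$ now gives

$$
\Big|\frac1\mu f_{r-1}(\mathbf x)-\Phi_q^r\circ\xi(\mathbf x_q)\Big|\le\frac\epsilon\mu\|f_{r-1}\|. \tag{10}
$$

Let $\mathbf x\in\mathcal E^n$ be arbitrary. By (3), for each $p$ there is at most one $q$ with $x_p+qa\in K_k$. So for at least $\mu$ values of $q$ the point $\mathbf x$ lies in some box $S_k^q(\mathbf i)$. Use (10) for exactly $\mu$ such values, and the bound on $\|\Phi_q^r\|$ for the other $n$. This gives

$$
|f_r(\mathbf x)|\le\epsilon\|f_{r-1}\|+\frac n\mu\|f_{r-1}\|=\eta\|f_{r-1}\| .\qquad\blacksquare
$$

## 5. NOTES ON THE WEIGHTS AND THE OUTER FUNCTIONS

i) Admissibility is necessary for eqn (1), whatever $\psi$ and $m$ may be. Suppose that two different sets $P$ and $P'$ have the same sum of weights. The corresponding vertices of $\mathcal E^n$ then give the same value

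$$
\xi(\mathbf x_q)=\psi(qa)\sum_{p=1}^n\alpha_p+\big(\psi(1+qa)-\psi(qa)\big)\sum_{p\in P}\alpha_p
$$

for every $q$, and no function that separates these vertices is represented. Thus a weight vector can be used in eqn (1) exactly when it is admissible.

Laczkovich (2021) also perturbs the plateau values instead of assuming rationally independent weights. The example $(1,2,3)$ shows that this device needs distinct subset sums, and not only distinct weights.

ii) A positive vector with $\alpha_{p+1}\le\alpha_p/2$ is admissible, since each weight exceeds the sum of the later ones. The weights of Sprecher (1997) have this property, and so do the integers $2^{p-1}$ taken in reverse order. As $a>0$ is arbitrary, Theorem 1 applies in particular with Sprecher's own shift and weights. The function $\psi$ does depend on $a$.

iii) Sprecher (1997) requires $\eta>2n/(m+1)$, and our threshold $n/(m-n+1)$ is smaller. This gain is not new. It comes from the normalization of $\Phi_q^r$, which for $m=2n$ is that of Kolmogorov (1957) and for general $m$ appears in Laczkovich (2021).

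iv) Since $\|\psi\|\le1$, the functions $\xi(\mathbf x_q)+3q|\alpha|$ have disjoint compact ranges. As in Lorentz (1962), the $\Phi_q$ can therefore be merged into one continuous function:

$$
f(\mathbf x)=\sum_{q=0}^m\Phi\big(\xi(\mathbf x_q)+3q|\alpha|\big).
$$

v) We have given no lower bound for the numbers $\tau_k$, which may decrease very fast. The theorem therefore gives no estimate for the modulus of continuity of the $\Phi_q$ or for the cost of computing them.

## 6. NOTES ON THE BEST POSSIBLE SMOOTHNESS OF $\psi$

The negative statements of this section rest on the following case of the theorem of Vitushkin and Henkin (1967); see also Kaufman (1974). We include a proof for completeness.

**THEOREM 2 (Vitushkin–Henkin)**

*Let $n\ge2$. Let $\xi_0,\dots,\xi_m$ be any finite number of continuous functions on $\mathcal E^n$ which are of class $C^1$ on a common open ball in $\mathcal E^n$. Then some $f\in C(\mathcal E^n)$ is not of the form $\sum_q\Phi_q\circ\xi_q$ with continuous $\Phi_q$.*

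**Proof**

Suppose that every $f$ has this form. By the open mapping theorem we can then take $\|\Phi_q\|\le C\|f\|$ with a fixed $C$. Shrink the ball so that each $\nabla\xi_q$ vanishes on it either everywhere or nowhere. Let $\mathbf z$ be its centre, and put $\Lambda_q(\mathbf x)=\nabla\xi_q(\mathbf z)\cdot\mathbf x$.

Choose vectors $\mathbf v_q\ne0$ with $\Lambda_q(\mathbf v_q)=0$. Put $w=\partial_{\mathbf v_0}\cdots\partial_{\mathbf v_m}w_0$, where $w_0$ is a nonzero test function on $\mathbb R^n$. Then $w\neq0$, and integration along $\mathbf v_q$ shows that

$$
\int\Psi(\Lambda_q(\mathbf x))\,w(\mathbf x)\,d\mathbf x=0 \tag{11}
$$

for every $q$ and every continuous $\Psi$. For small $t>0$, represent $f(\mathbf x)=w((\mathbf x-\mathbf z)/t)$ with outer functions $\Phi_{q,t}$ bounded by $C\|w\|$. Then

$$
\int w^2=\sum_{q=0}^m\int\Phi_{q,t}\big(\xi_q(\mathbf z+t\mathbf x)\big)\,w(\mathbf x)\,d\mathbf x. \tag{12}
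$$

If $\Lambda_q=0$, then $\xi_q$ is constant on the ball and the $q$th term is zero. Otherwise choose $\mathbf e$ with $\Lambda_q(\mathbf e)=1$, and put

$$
F_t(\mathbf x)=\mathbf x+\Big(\frac{\xi_q(\mathbf z+t\mathbf x)-\xi_q(\mathbf z)}t-\Lambda_q(\mathbf x)\Big)\mathbf e .
$$

Then $\xi_q(\mathbf z+t\mathbf x)=\xi_q(\mathbf z)+t\Lambda_q(F_t(\mathbf x))$. On a fixed open ball containing $\operatorname{supp}w$, the maps $F_t$ tend to the identity in $C^1$, so they are diffeomorphisms onto their images for small $t$.

A change of variables turns the $q$th term into $\int(\Psi_t\circ\Lambda_q)\,w_t$. Here $\Psi_t$ is continuous with $\|\Psi_t\|\le C\|w\|$, and $w_t=(w/\det DF_t)\circ F_t^{-1}$, extended by zero, tends to $w$ in $L^1$. By (11) the term tends to $0$. Thus (12) gives $w=0$, a contradiction. ■

If $X\subset C^1$, then $X_{\rm loc}\subset C^1$. Together with Corollary 1 this gives the characterization announced in Section 1.

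**COROLLARY 2**

*Let $n\ge2$, $m\ge2n$ and $a>0$, let $\alpha\in\mathbb R^n$ be admissible, and let $X$ be a smoothness space. There is $\psi\in X_{\rm loc}$ for which eqn (1) represents every $f\in C(\mathcal E^n)$ if and only if $X\not\subset C^1(\mathbb R)$.*

We turn to concrete estimates. From here on $p$ and $r$ denote exponents, and $\Delta_tu(x)=u(x+t)-u(x)$. We use the following standard facts (DeVore & Lorentz, 1993, Chapter 2; Triebel, 1983, Chapter 2).

- For $1\le p,r\le\infty$ and $0<s<3$, the Besov space $B^s_{p,r}(\mathbb R)$ consists of the $u\in L^p$ for which $t^{-s}\|\Delta_t^3u\|_{L^p}$ belongs to $L^r((0,1),dt/t)$. For noninteger $s$ and finite $p$ one has $W^{s,p}=B^s_{p,p}$.
- $B^{1+1/p}_{p,1}\subset C^1$.
- With $\omega_j(u,t)_p=\sup_{0<t'\le t}\|\Delta_{t'}^ju\|_{L^p}$, Marchaud's inequality states that for $1\le j<l$ and $0<t\le1$,

$$
\omega_j(u,t)_p\le Ct^j\Big(\|u\|_{L^p}+\int_t^1\frac{\omega_l(u,s)_p}{s^{j+1}}\,ds\Big).
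$$

**THEOREM 3**

*Let $\lambda:(0,1]\to(0,\infty)$ be nondecreasing, with $t^{-1/2}\lambda(t)$ nonincreasing. Consider the following conditions on a continuous function $\psi$. Each is required of $u=\varphi\psi$ for every $\varphi\in\mathcal D$, with $C$ depending on $\varphi$:*

$$
\|\Delta_t^2u\|\le C\,t\,\lambda(t)\qquad(0<t\le1), \tag{13}
$$

$$
\|\Delta_t^3u\|_{L^p}\le C\,t^{1+1/p}\lambda(t)\qquad(0<t\le1), \tag{14}
$$

$$
|\hat u(y)|\le C\,y^{-2}\lambda(1/|y|)\qquad(|y|\ge\pi). \tag{15}
$$

*If $\int_0^1\lambda(t)\,dt/t=\infty$, then $X$ in Theorem 1 can be chosen so that $\psi$ satisfies (13), (15), and (14) for all $1\le p\le\infty$.*

*If the integral is finite, then eqn (1) cannot represent all continuous functions with a $\psi$ that satisfies (13), or (15), or (14) for a single $p\in[1,\infty]$.*

Take $\lambda(t)=1/(2+\ln(1/t))$. The integral diverges, while $\lambda\in L^r((0,1),dt/t)$ for every $r>1$. For $\lambda(t)=(2\kappa+\ln(1/t))^{-\kappa}$ with $\kappa>1$ the integral converges. With the facts above and Theorem 2 we obtain:

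**COROLLARY 3**

*The function $\psi$ of Theorem 1 can be chosen to satisfy (2) and to lie locally in all the spaces $B^{1+1/p}_{p,r}$ with $1\le p\le\infty$ and $r>1$. These include $H^{3/2}$ and $W^{1+1/p,\,p}$ for $1<p<\infty$. The statement becomes false if $r=1$ is allowed, if any of the orders $1+1/p$ is increased, or if either logarithm in (2) is raised to a power greater than $1$.*

**Proof of Theorem 3**

Suppose first that the integral is finite. Condition (14) puts $u$ in $B^{1+1/p}_{p,1}$, and (13) implies (14) with $p=\infty$. Condition (15) makes $y\hat u(y)$ integrable. In each case $\psi\in C^1$, and Theorem 2 applies.

Suppose now that the integral diverges, or equivalently that $\sum_l\lambda(2^{-l})=\infty$. The continuous functions for which

$$
\|u\|_\lambda=\|u\|+\|u\|_{L^1}+\sup_{0<t\le1}\frac{t^{-1}\|\Delta_t^2u\|+t^{-2}\|\Delta_t^3u\|_{L^1}}{\lambda(t)}
$$

is finite form a Banach space with a translation-invariant norm. Since $\lambda(t)\ge\lambda(1)t^{1/2}$, this space contains $\mathcal D$ continuously. Let $X$ be the closure of $\mathcal D$ in it. Then (a), (b) and (c) hold.

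To verify (d), let $\|u\|_\lambda\le1$. Since $\lambda$ is bounded, Marchaud's inequality gives

$$
\|\Delta_tu\|\le Ct^{1/2},\qquad\|\Delta_tu\|_{L^1}\le Ct,\qquad\|\Delta_t^2u\|_{L^1}\le Ct^{3/2}.
$$

Leibniz's rule for differences, with $\|\Delta_t^j\varphi\|\le C_\varphi t^j$, then yields

$$
\|\Delta_t^2(\varphi u)\|\le\|\varphi\|\,\|\Delta_t^2u\|+C_\varphi t^{3/2},\qquad
\|\Delta_t^3(\varphi u)\|_{L^1}\le\|\varphi\|\,\|\Delta_t^3u\|_{L^1}+C_\varphi t^{5/2}.
$$

Because $t^{1/2}\le\lambda(t)/\lambda(1)$, multiplication by $\varphi$ is bounded. It preserves $\mathcal D$, and hence $X$. So $X$ is a smoothness space.

To see that $X\not\subset C^1$, take $\beta\in\mathcal D$ with $\beta'(0)=1$, and put

$$
\beta_l(x)=2^{-l}\beta(2^lx),\qquad u_L=\sum_{l=1}^L\lambda(2^{-l})\,\beta_l .
$$

By scaling and by the hypotheses on $\lambda$,

$$
t^{-1}\|\Delta_t^2\beta_l\|+t^{-2}\|\Delta_t^3\beta_l\|_{L^1}\le C\min\{2^lt,(2^lt)^{-1}\},
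$$

$$
\lambda(2^{-l})\le\lambda(t)\max\{1,(2^lt)^{-1/2}\}.
$$

The sum $\sum_l\min\{(2^lt)^{1/2},(2^lt)^{-1}\}$ is bounded independently of $t$, and $\sum_l(\|\beta_l\|+\|\beta_l\|_{L^1})$ is finite. Hence the norms $\|u_L\|_\lambda$ are bounded, whereas

$$
u_L'(0)=\sum_{l=1}^L\lambda(2^{-l})\to\infty .
$$

If $X$ were contained in $C^1$, the functional $u\mapsto u'(0)$ would be a pointwise limit of difference quotients, and so it would be bounded by the Banach–Steinhaus theorem. Thus $X\not\subset C^1$, and Theorem 1 supplies $\psi\in X_{\rm loc}$.

For $u=\varphi\psi$, the finiteness of $\|u\|_\lambda$ gives (13), and (14) for $p=1$ and $p=\infty$. Hölder's inequality gives (14) for the other $p$. Finally, with $t=\pi/|y|$,

$$
8|\hat u(y)|=\big|\widehat{\Delta_t^3u}(y)\big|\le\|\Delta_t^3u\|_{L^1}\le Cy^{-2}\lambda(\pi/|y|)\le C\sqrt\pi\,y^{-2}\lambda(1/|y|),
$$

which is (15). ■

Theorem 2 also shows that the exceptional set in Theorem 1(iii) cannot be made countable, or even of the first category. Suppose that a continuous $\psi$ has expansions of order $2$ outside a set of the first category. Every point with such an expansion lies in one of the closed sets

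$$
\{x:\ |\psi(x+t)-2\psi(x)+\psi(x-t)|\le jt^2\text{ for }0<t\le1\},\qquad j=1,2,\dots .
$$

By Baire's theorem, the union $U$ of their interiors is dense. On an interval inside the $j$th set, $\psi(x)+jx^2/2$ is convex and $\psi(x)-jx^2/2$ is concave, so $\psi$ is of class $C^1$ on $U$. The dense open set $\bigcap_{q=0}^m(U-qa)$ contains a subinterval of $[0,1]$. All the functions $\xi(\mathbf x_q)$ are therefore $C^1$ on a common ball, and eqn (1) fails for some continuous $f$.

## REFERENCES

Actor, J., & Knepley, M. G. (2017). An algorithm for computing Lipschitz inner functions in Kolmogorov's superposition theorem. arXiv:1712.08286.

Adams, D. R., & Hedberg, L. I. (1996). *Function spaces and potential theory*. Berlin: Springer.

Braun, J., & Griebel, M. (2009). On a constructive proof of Kolmogorov's superposition theorem. *Constructive Approximation* **30**, 653–675.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

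Fridman, B. L. (1967). An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. *Doklady Akademii Nauk SSSR* **177**, 1019–1022.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory* **13**, 229–234.

Katznelson, Y., & Stromberg, K. (1974). Everywhere differentiable, nowhere monotone, functions. *American Mathematical Monthly* **81**, 349–354.

Kaufman, R. (1974). Linear superposition of smooth functions. *Proceedings of the American Mathematical Society* **46**, 360–362.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* **114**, 953–956.

Köppen, M. (2002). On the training of a Kolmogorov network. *ICANN 2002, Lecture Notes in Computer Science* **2415**, 474–479.

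Laczkovich, M. (2021). A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696.

Lorentz, G. G. (1962). Metric entropy, widths, and superpositions of functions. *American Mathematical Monthly* **69**, 469–485.

Song, L., Cheng, Z., Toscano, J. D., & Wang, L.-L. (2025). Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392.

Sprecher, D. A. (1972). An improvement in the superposition theorem of Kolmogorov. *Journal of Mathematical Analysis and Applications* **38**, 208–213.

Sprecher, D. A. (1993). A universal mapping for Kolmogorov's superposition theorem. *Neural Networks* **6**, 1089–1094.

Sprecher, D. A. (1996). A numerical implementation of Kolmogorov's superpositions. *Neural Networks* **9**, 765–772.

Sprecher, D. A. (1997). A numerical implementation of Kolmogorov's superpositions II. *Neural Networks* **10**, 447–457.

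Triebel, H. (1983). *Theory of function spaces*. Basel: Birkhäuser.

Vitushkin, A. G., & Henkin, G. M. (1967). Linear superpositions of functions. *Russian Mathematical Surveys* **22**(1), 77–125.

## MATHEMATICAL SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal E^n$ | the cube $[0,1]^n$ |
| $\mathbf x_q$ | the shifted point $(x_1+qa,\dots,x_n+qa)$ |
| $\mathcal D$ | compactly supported $C^\infty$ functions on $\mathbb R$ |
| $X$, $X_{\rm loc}$ | a smoothness space, and the functions locally in it |
| $Iv$ | the primitive of $v$ that vanishes at $-\infty$ |
| $M(v;x,y)$ | the mean of $v$ between $x$ and $y$ |
| $N_k$ | the seminorm controlling the corrections of stage $k$ |
| $K_k$, $G_k(i)$, $E_k(i)$ | the union of the gaps, a gap, and a plateau of stage $k$ |
| $c_k(i)$ | the value of $\psi_k$ on $E_k(i)$ |
| $y_k(\mathbf i)$ | $\sum_p\alpha_pc_k(i_p)$ |
| $\epsilon_k$, $\tau_k$ | the tolerance and the separation of stage $k$ |
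| $\mathcal A$, $\mathcal A^*$ | the prescribed weight vectors, and those for which Theorem 1(v) is proved |
| $\Delta_t$ | the forward difference with step $t$ |
| $\hat u(y)$ | $\int u(x)e^{-ixy}\,dx$ |
| $\lVert\cdot\rVert$ | the supremum norm |
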